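\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\q}{{\boldsymbol{q}}}
\newcommand{\p}{{\boldsymbol{p}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\can}{\C_{\T,\A}}
\newcommand{\avec}[1]{\boldsymbol{#1}}
\newcommand{\tw}{\boldsymbol{W}_{\!\T}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\QL}{\textsl{OWL\,2\,QL}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\XNLP}{\ensuremath{\mathsf{XNLP}}}
\newcommand{\WSAT}{\ensuremath{W[\mathrm{SAT}]}}
\newcommand{\pdepth}{\textit{pDepth-}\textsc{TreeOMQ}}
\newcommand{\pleaves}{\textit{pLeaves-}\textsc{TreeOMQ}}

\begin{document}

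\title{Subexponential Rewritings of Bounded Treewidth Queries\\ and a Hardest OWL\,2\,QL Ontology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ontology-mediated queries (OMQs) with \QL{} ontologies of unbounded depth can require superpolynomial positive existential (PE) and nonrecursive datalog (NDL) rewritings, even if their conjunctive queries (CQs) are tree-shaped. We determine how large this overhead is. Every OMQ of size $N$ whose CQ has $n$ variables and treewidth $t\ge 1$ has an NDL-rewriting that can be constructed in time $N^{O(\sqrt{tn})}$, while some tree-shaped OMQs need NDL-rewritings of size $2^{\Omega(\sqrt N/\log^4N)}$. Thus, for each fixed treewidth, the worst-case size of both NDL- and PE-rewritings is $2^{\sqrt N}$, up to polylogarithmic factors in the exponent and without any complexity assumption. For tree-shaped OMQs with ontology depth $d$ and $\ell$ leaves, the worst-case NDL size is $N^{\Theta(\min(d,\ell))}$ whenever $\min(d,\ell)$ lies between a suitable constant and $N^{1/2-\epsilon}$. We also show that answering tree-shaped OMQs is \XNLP-complete under fpt-reductions with parameter $\ell$, and \WSAT-hard with parameter $d$. Finally, we give one ontology that, over a single fact, simulates every \QL{} knowledge base at the cost of subdividing the query. Under the Exponential Time Hypothesis, this ontology alone forces the exponent $\sqrt{tn}$ in the time needed to answer OMQs.
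\end{abstract}

\section{Introduction}

In ontology-based data access, a conjunctive query (CQ) $\q(\avec x)$ is answered over a data instance $\A$ together with everything that follows from $\A$ and an ontology $\T$. If $\T$ is written in \QL, the ontology-mediated query (OMQ) $(\T,\q(\avec x))$ can be rewritten into an ordinary database query with the same answers over all data~\cite{CDLLR07,Poggi08}. The usual target languages are positive existential formulas (PE) and nonrecursive datalog (NDL). The size of the rewriting is the price paid for the ontology.

It is well understood when this price is polynomial~\cite{KKPZ12,Price14,BKP15,JACM18}. Bienvenu et al.~\cite{PODS17} constructed efficient NDL-rewritings for ontologies of bounded depth $d$ with CQs of bounded treewidth $t$, and for arbitrary ontologies with tree-shaped CQs that have a bounded number $\ell$ of leaves. If neither $d$ nor $\ell$ is bounded, even tree-shaped OMQs are \NP-hard to answer~\cite{KKZ11}, although their CQs are tractable.

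Much less is known about the magnitude of the overhead in this last case. Let $N$ be the size of an OMQ. The general rewriting algorithms~\cite{CDLLR07,KKZ12} have worst-case bounds exponential in the size of the CQ, and we know of no better bound for trees. The lower bounds of~\cite{KKPZ12,Price14} have the form $2^{N^\alpha}$ for small constants $\alpha$. As to the parameters, answering tree-shaped OMQs is $W[2]$-hard in $d$ and $W[1]$-hard in $\ell$; whether these bounds are tight was left open in~\cite{PODS17}. That paper also gave three different fixed ontologies for which the problem is, respectively, \NP-hard, $\mathsf{LOGCFL}$-hard for linear CQs, and $W[1]$-hard in $\ell$.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
 & upper bound & lower bound\\\hline
NDL size, fixed treewidth & $2^{O(\sqrt N\log N)}$ & $2^{\Omega(\sqrt N/\log^4N)}$\\
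PE size, fixed treewidth & $2^{O(\sqrt N\log^{3/2} N)}$ & $2^{\Omega(\sqrt N/\log^4N)}$\\
NDL size, trees, $K=\min(d,\ell)$ & $N^{O(K)}$ \cite{PODS17} & $N^{\Omega(K)}$, for $K_0\le K\le N^{1/2-\epsilon}$\\
answering, fixed ontology and data & $2^{O(\sqrt{tn}\log N)}$ & no $2^{o(\sqrt{tn})}$ for $\Hd$, under ETH\\
answering, trees, parameter $\ell$ & fpt-reducible to \XNLP & \XNLP-hard, even for $\Hd$\\\hline
\end{tabular}
\caption{The overhead of \QL{} for OMQs of size $N$ with $n$ variables, treewidth $t$, depth $d$ and $\ell$ leaves. Here $\Hd$ is the ontology of Section~\ref{sec:fixed}.}\label{fig}
\end{figure}

Our main result determines the price of rewriting for bounded treewidth CQs, up to polylogarithmic factors in the exponent; see Fig.~\ref{fig}. The price is subexponential. For a CQ with $n$ variables and treewidth $t$, any ontology can be treated as if its depth were $\sqrt{n/t}$, which gives NDL-rewritings of size $N^{O(\sqrt{tn})}$. The proof applies Baker's shifting technique~\cite{Baker94} to the levels of the canonical model, and then uses dynamic programming over types as in~\cite{BKP15,PODS17}.

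The matching lower bound is unconditional and holds for trees. As in~\cite{KKPZ12,Price14}, we turn a rewriting into a monotone circuit by evaluating it over one constant. The circuit lower bound follows the argument of Cavalar, Kumar and Rossman~\cite{CKR22} for the function of Harnik and Raz~\cite{HR00}. What is new is a function that is hard enough and yet is expressed by a tree-shaped OMQ whose size is almost linear in the number of its inputs. The same construction shows that the exponents $d$ and $\ell$ in the rewritings of tree-shaped OMQs from~\cite{PODS17} are optimal up to a constant factor.

Our second result concerns the open question on parameterised complexity. With parameter $\ell$, the problem is \XNLP-complete under fpt-reductions. With parameter $d$, it is \WSAT-hard, although we do not identify its exact class. So neither of the lower bounds $W[1]$ and $W[2]$ is tight unless the $W$-hierarchy collapses.

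Finally, we explain why fixing the ontology does not help. Greibach~\cite{Greibach73} found a context-free language to which all others reduce by replacing letters with words. We give an ontology $\Hd$ such that every \QL{} knowledge base reduces to $(\Hd,\{A(a)\})$ by replacing the edges of the query with paths. For every class of queries closed under this operation, the combined complexity of \QL{} therefore equals the query complexity of one knowledge base, up to polynomial-time reductions.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rew} contains the bounds on rewritings, Section~\ref{sec:param} the parameterised results, and Section~\ref{sec:fixed} the ontology $\Hd$. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We follow the conventions of~\cite{PODS17}. A \emph{role} $\varrho$ is a binary predicate $P$ or its inverse $P^-$. An \emph{ontology} $\T$ is a finite set of universally quantified axioms
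\[
\tau(x)\to\tau'(x),\qquad \varrho(x,y)\to\varrho'(x,y),\qquad \varrho(x,x),
\]
where $\tau(x)$ and $\tau'(x)$ are of the form $\top$, $A(x)$ or $\exists y\,\varrho(x,y)$. We abbreviate the second form to $\varrho\sqsubseteq\varrho'$. Axioms with $\bot$ and universal roles can be dealt with separately at polynomial cost~\cite{JACM18} and are omitted. For each of its roles $\varrho$, an ontology is assumed to contain $A_\varrho(x)\leftrightarrow\exists y\,\varrho(x,y)$ with a fresh $A_\varrho$. An axiom $A(x)\to\exists y\,(\varrho_1(x,y)\land\dots\land\varrho_k(x,y)\land B(y))$ is shorthand for axioms with a fresh common subrole of the $\varrho_i$. Entailment of axioms and ground atoms is decidable in polynomial time.

A \emph{data instance} $\A$ is a finite set of unary and binary ground atoms, and $(\T,\A)$ is a \emph{knowledge base} (KB). We identify a CQ $\q(\avec x)$ with its set of atoms, which contain no constants. Its \emph{Gaifman graph} $\G$ joins distinct variables that share an atom. Connectedness, treewidth, leaves and being tree-shaped all refer to $\G$. The \emph{size} of an OMQ $(\T,\q)$ is its number $N=|\T|+|\q|$ of symbols.

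We have $\T,\A\models\q(\avec a)$ iff there is a homomorphism from $\q$ to the \emph{canonical model} $\can$ that sends $\avec x$ to $\avec a$. Call a role $\varrho$ of $\T$ a \emph{letter} if $\T\not\models\varrho(x,x)$. Let $\tw$ be the set of words of letters in which every two consecutive letters $\varrho\varrho'$ satisfy $\T\models\exists x\,\varrho(x,y)\to\exists z\,\varrho'(y,z)$ and $\T\not\models\varrho^-\sqsubseteq\varrho'$. The elements of $\can$ are the constants of $\A$ and the \emph{nulls} $a\varrho w$ with $\varrho w\in\tw$ and $\T,\A\models A_\varrho(a)$. The atoms true of constants are those entailed by the KB. The other true atoms are
\begin{itemize}
\item[--] $A(u\varrho)$, if $\T\models\exists y\,\varrho(y,x)\to A(x)$;
\item[--] $P(u,u)$, if $\T\models P(x,x)$;
\item[--] $P(u,u\varrho)$, if $\T\models\varrho\sqsubseteq P$, and $P(u\varrho,u)$, if $\T\models\varrho^-\sqsubseteq P$.
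\end{itemize}
Up to isomorphism, the subtree rooted at a null depends only on its last letter $\varrho$. We denote this tree by $\C_\varrho$. The \emph{depth} of $\T$ is the supremum of the lengths of words in $\tw$. For concrete ontologies we also use the \emph{chase}, which creates nulls only for the displayed existential axioms. It is homomorphically equivalent to $\can$.

A \emph{PE-} or \emph{NDL-rewriting} of $(\T,\q(\avec x))$ is a positive existential formula or a nonrecursive datalog query, with equality but without constants, whose answers over every $\A$ are the tuples $\avec a$ with $\T,\A\models\q(\avec a)$. A PE-rewriting can be evaluated like an NDL-rewriting with one predicate per subformula. Our NDL programs pass the answer variables unchanged between predicates, and their \emph{width} is the largest number of other variables in a clause. Such a program $\Pi$ of width $\mathsf w$ can be evaluated on a given tuple in time $(|\Pi|\cdot|\A|^{\mathsf w})^{O(1)}$.

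A data instance is \emph{complete} if it contains all the ground atoms that it entails with $\T$. It is enough to construct rewritings over complete data instances: passing to arbitrary ones multiplies the size by a polynomial in $|\T|$ and, for NDL, adds only clauses with at most two variables~\cite{PODS17,JACM18}. We write $[k]$ for $\{1,\dots,k\}$.

\section{The Size of Rewritings}\label{sec:rew}

\subsection{Subexponential rewritings for OMQ($\infty,t,\infty$)}

In this section, we prove the following.

\begin{theorem}\label{thm:upper}
Let $(\T,\q)$ be an OMQ of size $N$ whose CQ has $n$ variables and treewidth at most $t$, where $1\le t\le n$. One can construct
\begin{itemize}
\item[\textup{(i)}] an NDL-rewriting of width at most $t+1$ in time $N^{O(\sqrt{tn})}$\textup{;}
\item[\textup{(ii)}] a PE-rewriting in time $N^{O(\sqrt{tn\log 2n})}$.
\end{itemize}
In particular, $\T,\A\models\q(\avec a)$ can be decided in time $N^{O(\sqrt{tn})}\cdot|\A|^{O(t)}$.
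\end{theorem}

The idea is as follows. Any homomorphism sends at most $n/r$ variables to one of the first $r$ levels of nulls. We guess these variables. What happens below them does not depend on the data, and what happens above them is a problem of depth $r$.

We may assume that $\q$ is connected, since rewritings of components can be conjoined. Fix $r\in[n]$. Let $\C$ be either $\can$ or some $\C_\varrho$. The \emph{level} of an element is its distance from the constants in the first case, and from the root in the second.

Let $\p(\avec x)$ be a connected CQ with at most $n$ variables. A \emph{piece} of $\p$ is a nonempty connected set $K$ of existentially quantified variables. Its \emph{boundary} $\partial K$ is the set of its neighbours outside $K$, and $\p_K$ is the set of atoms with a variable in $K$. We say that $K$ \emph{fits} a letter $\varrho$ if some homomorphism $\p_K\to\C_\varrho$ sends all of $\partial K$ to the root.

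A \emph{cut} is a triple $\gamma=(Z,\approx,\lambda)$. Here $Z$ is a set of at most $n/r$ existentially quantified variables, $\approx$ is an equivalence relation on $Z$, and $\lambda$ assigns a letter to each $\approx$-class, and so to each $z\in Z$. Delete $Z$ from the Gaifman graph of $\p$. A component $K$ of the remaining graph is \emph{removable} if it is a piece, $\partial K$ is a nonempty subset of one class, and $K$ fits the letter of this class. The query $\p^\gamma$ is obtained from $\p$ as follows: for every removable $K$, delete the unary atoms of $\p_K$ and replace each binary atom $P(y,z)$ of $\p_K$ by $y=z$. This does not change the Gaifman graph. A \emph{$\gamma$-match} is a homomorphism $h\colon\p^\gamma\to\C$ that uses only levels $\le r$ and sends each $z\in Z$ to a null ending in $\lambda(z)$.

\begin{lemma}\label{lem:cut}
Let $\avec a$ be a tuple of elements of level $0$.
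\begin{itemize}
\item[\textup{(i)}] If some $\gamma$-match sends $\avec x$ to $\avec a$, then $\C\models\p(\avec a)$.
\item[\textup{(ii)}] If some homomorphism $\p\to\C$ sends $\avec x$ to $\avec a$ and uses level $0$, then, for some cut $\gamma$, there is a $\gamma$-match sending $\avec x$ to $\avec a$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $h$ be the match and $K$ a removable component. The equalities force $h$ to send all of $K\cup\partial K$ to one null $u$, and $K$ fits the last letter of $u$. So we can redefine $h$ on $K$, within the subtree rooted at $u$, to satisfy $\p_K$. No atom meets two components. Doing this for all removable $K$ thus gives a homomorphism from $\p$.

(ii) Let $h$ be the homomorphism. Choose $s\in[r]$ such that the set $Z$ of variables sent to level $s$ has size at most $n/r$. Put $y\approx z$ iff $h(y)=h(z)$, and let $\lambda(z)$ be the last letter of $h(z)$. The levels of adjacent variables differ by at most one. Hence each component $K$ lies either entirely on levels $<s$ or entirely on levels $>s$.

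In the second case, $K$ is a piece. Also $\partial K\neq\emptyset$, because $\p$ is connected and $h$ uses level $0$. The images of adjacent variables of $\p_K$ have the same prefix of level $s$. So $h(K)$ lies below one null $u$ of level $s$, and $h(\partial K)=\{u\}$. Thus $K$ is removable.

Now, for every removable $K$, on either side of level $s$, redefine $h$ on $K$ to be the common image of $\partial K$. The result is a $\gamma$-match.
\end{proof}

There are only $N^{O(n/r)}$ cuts. It matters here that a cut does not list the components that go below it, as there may be almost $n$ of them. To construct $\q^\gamma$, we have to know which components are removable, and Lemma~\ref{lem:cut} solves this problem too.

\begin{lemma}\label{lem:fit}
In time $N^{O(n/r+rt)}$ one can decide, for all letters $\varrho$ and all pieces $K$ of $\q$ with $1\le|\partial K|\le n/r$, whether $K$ fits $\varrho$.
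\end{lemma}
\begin{proof}
Each such $K$ is a component of $\G-\partial K$, so there are $N^{O(n/r)}$ of them. We process them by increasing size. Apply Lemma~\ref{lem:cut} to $\C_\varrho$ and the CQ $\p=\q_K$ with answer variables $\partial K$. It says that $K$ fits $\varrho$ iff, for some cut $\gamma=(Z,\approx,\lambda)$ of $\p$, a $\gamma$-match sends $\partial K$ to the root. A candidate $K'$ for a removable component is a piece of $\q$ with $K'\subseteq K\setminus Z$ and $\emptyset\neq\partial K'\subseteq Z\subseteq K$. It has therefore been processed, and we can construct $\p^\gamma$. Finding a $\gamma$-match is a constraint satisfaction problem of treewidth at most $t$ over a domain of size $N^{O(r)}$. Dynamic programming solves it in time $N^{O(rt)}$. The required tree decomposition can be found in time $n^{O(t)}$~\cite{ACP87}.
\end{proof}

The next lemma adapts the rewritings for bounded depth from~\cite{BKP15,PODS17}. It is proved in Appendix~\ref{app:match}.

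\begin{lemma}\label{lem:match}
Given $\gamma$ and $\q^\gamma$, one can construct a query whose answers over any complete $\A$ are the images of $\avec x$ under the $\gamma$-matches in $\can$. An NDL query of width at most $t+1$ can be constructed in time $N^{O(rt)}$, and a PE-formula in time $N^{O(r\min(n,\,t\log 2n))}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take the union, over all cuts $\gamma$ of $\q$, of the queries given by Lemma~\ref{lem:match}. By Lemma~\ref{lem:cut}, it is sound and accounts for all homomorphisms whose image contains a constant.

Other homomorphisms exist only if $\q$ is Boolean. The image of such a homomorphism is connected, and so has a topmost null. Call a letter $\sigma$ \emph{good} if, for some variable $z$, the atoms whose only variable is $z$ hold at the root of $\C_\sigma$ and all components of $\G-z$ fit $\sigma$. Then $\q$ can be mapped to the nulls iff some null ends in a good letter. So, for Boolean $\q$, we add the disjunct $\exists y\,A_\varrho(y)$ whenever some word in $\tw$ begins with $\varrho$ and ends in a good letter. Lemma~\ref{lem:fit} finds the good letters.

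For NDL, the total time is $N^{O(n/r+rt)}$, and we take $r=\lceil\sqrt{n/t}\,\rceil$. For PE, it is $N^{O(n/r+r\min(n,\,t\log 2n))}$, and we take $r=\lceil\sqrt{n/(t\log 2n)}\,\rceil$.
\end{proof}

The theorem is also useful for growing treewidth. For example, OMQs with planar Gaifman graphs have NDL-rewritings of size $N^{O(n^{3/4})}$.

\subsection{Lower bounds for OMQ($d,1,\ell$)}

\begin{theorem}\label{thm:lower}
\textup{(i)} For all large $N$, there is a tree-shaped Boolean OMQ of size at most $N$, with an ontology of finite depth, all of whose NDL- and PE-rewritings have size $2^{\Omega(\sqrt N/\log^4N)}$.

\textup{(ii)} For every $\epsilon\in(0,1/2)$, there are $\delta>0$ and $K_0$ with the following property. For all large $N$ and all integers $K$ with $K_0\le K\le N^{1/2-\epsilon}$, there is a tree-shaped Boolean OMQ of size at most $N$, with depth at most $K$ and at most $K$ leaves, all of whose NDL- and PE-rewritings have size at least $N^{\delta K}$.
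\end{theorem}

We use a standard way of viewing constraint satisfaction as a monotone function; cf.~\cite{GP18}. Fix a domain $[D]$ and nonempty \emph{scopes} $S_1,\dots,S_k\subseteq[k]$ of size at most $\Delta$, where $k,D\ge2$. A \emph{row} is a pair $(i,\alpha)$ with $\alpha\colon S_i\to[D]$. For a word $w\in[D]^k$, let $X_w=\{(i,w|_{S_i})\mid i\in[k]\}$. For a set $Y$ of rows, let
\[
f(Y)=1\quad\text{iff}\quad X_w\subseteq Y\text{ for some }w\in[D]^k.
\]
The following lemma is proved in Appendix~\ref{app:circuit}.

\begin{lemma}\label{lem:circuit}
There is a constant $B\ge1$ with the following property. For integers $c\ge1$, $\Delta\ge3$ and $D\ge2$, put
\[
k=32\Delta^4c,\qquad v=kD^\Delta,\qquad \theta=\frac{D^{\Delta-3}}{8Bc\ln(v+1)}.
\]
If $\theta\ge3$, then the scopes can be chosen so that every monotone circuit for $f$ has at least $\theta^c/2$ binary gates.
\end{lemma}

The square root in Theorem~\ref{thm:lower} depends on expressing $f$ with almost no overhead. In the next construction, a single path of length $O(D^\Delta+k)$ chooses a row, compares it with $w$, and looks it up in the data. The path remembers the row by the moment at which it starts moving.

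\begin{lemma}\label{lem:omq}
There is a tree-shaped Boolean OMQ $(\T_f,\q_f)$ of size $O(k^2+k\Delta D^\Delta)$, with depth at most $k+1$ and $k$ leaves, such that any NDL- or PE-rewriting of it of size $m$ yields a monotone circuit for $f$ of size $O(m)$.
\end{lemma}
\begin{proof}
The ontology begins with the following axioms, for $j\in[k]$ and $b\in[D]$:
\begin{equation}\label{eq:spine}
A_j(x)\to\exists y\,R_{j,b}(y,x),\qquad \exists x\,R_{j,b}(y,x)\to A_{j-1}(y),\qquad R_{j,b}\sqsubseteq R_j.
\end{equation}
From $A_k(a)$ they generate a tree of height $k$ whose edges point towards $a$. Its leaves are the elements in $A_0$. For every $w\in[D]^k$ there is one leaf $u_w$, and the $j$th edge on the way from $u_w$ to $a$ belongs to $R_{j,w_j}$.

Enumerate the maps $S_i\to[D]$ as $\alpha_{i,0},\dots,\alpha_{i,m_i}$, and put $L_i=2m_i+k+1$. The CQ $\q_f$ consists of $A_0(y)$ and, for every $i\in[k]$, the \emph{ray}
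\[
Q_{i,1}(y,z_{i,1}),\ Q_{i,2}(z_{i,1},z_{i,2}),\ \dots,\ Q_{i,L_i}(z_{i,L_i-1},z_{i,L_i}).
\]
The other axioms of $\T_f$ are $A_0(x)\to\exists y\,W(x,y)$, $A_k(x)\to\exists y\,E(x,y)$ and the following, for $i\in[k]$ and $l\in[L_i]$:
\begin{align*}
&W\sqsubseteq Q_{i,l}\ \text{ and }\ W^-\sqsubseteq Q_{i,l}, &&\text{if } l\le 2m_i,\\
&U_i\sqsubseteq Q_{i,l}\ \text{ and }\ R_j\sqsubseteq U_i, &&\text{for } j\in[k]\setminus S_i,\\
&R_{j,\alpha_{i,s}(j)}\sqsubseteq Q_{i,2s+j}, &&\text{for } j\in S_i\text{ and }0\le s\le m_i,\\
&E\sqsubseteq Q_{i,l}, &&\text{if } l-k\text{ is even},\\
&E^-\sqsubseteq Q_{i,l}, &&\text{if } l-k\text{ is odd}.
\end{align*}
The size is as claimed. Only the letters $R_{j,b}^-$ can be followed by another letter in $\tw$, and they occur with decreasing $j$. So the depth is at most $k+1$.

For a set $Y$ of rows, let
\[
\A_Y=\{A_k(a)\}\cup\{Q_{i,2s+k+1}(a,a)\mid(i,\alpha_{i,s})\in Y\}.
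\]
We claim that $\T_f,\A_Y\models\q_f$ iff $f(Y)=1$. In the chase, $y$ must be sent to some $u_w$. Regard the image of the $i$th ray as a walk from $u_w$.

The walk first goes to the $W$-child of $u_w$ and back $s$ times, where any $s$ with $0\le s\le m_i$ is possible. It then has to climb to $a$ without interruption, taking the $j$th edge at step $2s+j$. This step is always allowed if $j\notin S_i$. If $j\in S_i$, it is allowed iff $w_j=\alpha_{i,s}(j)$. So the walk reaches $a$ iff $\alpha_{i,s}=w|_{S_i}$. At step $2s+k+1\le L_i$, the $E$-child of $a$ cannot be entered because of parity. The walk therefore needs the loop $Q_{i,2s+k+1}(a,a)$. After this loop, it can always be completed by alternating between the $E$-child and $a$.

Hence the $i$th ray can be mapped iff $(i,w|_{S_i})\in Y$, which proves the claim. Finally, ground a rewriting over the single constant $a$. Quantifiers disappear, equalities become true, and each data atom becomes a Boolean constant or an input of $f$. The result is the required circuit.
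\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We combine Lemmas~\ref{lem:circuit} and~\ref{lem:omq}.

(i) Take $D=2$ and $\Delta=\lceil\log_2(c\log^2c)\rceil$. Then $k=O(c\log^4c)$ and $\ln(v+1)=O(\log c)$. So $\theta=\Omega(\log c)$, which is at least $3$ for large $c$. The OMQ has size $O(c^2\log^8c)$, and its rewritings have size $\Omega(3^c)$. Choose $c$ to be a sufficiently small multiple of $\sqrt N/\log^4N$.

(ii) Take $\Delta=\lceil6/\epsilon\rceil$, $D=\lfloor N^{1/(2\Delta)}\rfloor$, $K_0=32\Delta^4+1$ and $c=\lfloor(K-1)/(32\Delta^4)\rfloor$. Then $k+1\le K$, and the OMQ has size $O(N^{1-\epsilon})$. Since $D^{\Delta-3}=\Omega(N^{1/2-\epsilon/4})$ and $c\le N^{1/2-\epsilon}$, we have $\theta\ge N^{\epsilon/2}$ for large $N$. It remains to note that $c\ge K/(128\Delta^4)$.
\end{proof}

For tree-shaped OMQs of depth $d$ with $\ell$ leaves, the rewritings of~\cite[Sections~3.2 and~3.4]{PODS17} have sizes $N^{O(d)}$ and $N^{O(\ell)}$, respectively. Writing $\tilde\Theta$ to suppress polylogarithmic factors, we obtain:

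\begin{corollary}
For every fixed $t\ge1$, the worst-case size of the smallest NDL-rewriting of an OMQ of size at most $N$ and treewidth at most $t$ is $2^{\tilde\Theta(\sqrt N)}$. The same holds for PE-rewritings. For fixed $\epsilon$ and $K_0\le\min(d,\ell)\le N^{1/2-\epsilon}$, the worst-case NDL size for tree-shaped OMQs of depth at most $d$ with at most $\ell$ leaves is $N^{\Theta(\min(d,\ell))}$.
\end{corollary}

\section{Parameterised Complexity}\label{sec:param}

The problems \pdepth{} and \pleaves{} of~\cite{PODS17} are as follows:
\begin{center}
\begin{tabular}{ll}
\textbf{Instance:} & an ontology $\T$ of finite depth and a Boolean tree-shaped CQ $\q$.\\
\textbf{Parameter:} & the depth of $\T$ or, respectively, the number of leaves of $\q$.\\
\textbf{Problem:} & does $\T,\{A(a)\}\models\q$ hold?
\end{tabular}
\end{center}
Both of our reductions use axioms~\eqref{eq:spine}, with $A=A_k$, and the leaves $u_w$ they generate.

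\subsection{Ontology Depth}

\begin{theorem}\label{thm:depth}
\pdepth{} is \WSAT-hard.
\end{theorem}
\begin{proof}
It is \WSAT-complete, with parameter $k$, to decide whether a monotone Boolean formula $\varphi(p_1,\dots,p_D)$ can be satisfied by making $k\le D$ variables true~\cite{ADF95}. Replace each $p_b$ by $\bigvee_{j\in[k]}(w_j=b)$, and write the result $\psi$ with binary connectives. By monotonicity, the answer is positive iff some $w\in[D]^k$ satisfies $\psi$.

Extend~\eqref{eq:spine} with all $R_{j,b}\sqsubseteq V_{j,b}$ and the following axioms, for $i=1,2$:
\begin{gather*}
A_0(x)\to\exists y\,\bigl(O(x,y)\land B_i(y,x)\land C_i(y)\bigr),\qquad
C_i(x)\to\exists y\,\bigl(B_{3-i}(x,y)\land C(y)\bigr),\\
C(x)\to\exists y\,\textstyle\bigwedge_S\bigl(S(x,y)\land S(y,x)\bigr),
\end{gather*}
where $S$ ranges over $O$, $B_1$, $B_2$, the $R_j$ and the $V_{j,b}$. The depth is $k+O(1)$. Every tree-shaped CQ in these binary predicates holds at every element of $C$.

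For each subformula $\chi$ of $\psi$, define a tree-shaped CQ $\q_\chi(y)$, always using fresh quantified variables. For $w_j=b$, take the path $R_1\dots R_{j-1}V_{j,b}$ from $y$. Further, let
\begin{align*}
\q_{\chi_1\land\chi_2}(y)&=\q_{\chi_1}(y)\land\q_{\chi_2}(y),\\
\q_{\chi_1\lor\chi_2}(y)&=\exists z,y_1,y_2\,\bigl(O(y,z)\land B_1(z,y_1)\land B_2(z,y_2)\land\q_{\chi_1}(y_1)\land\q_{\chi_2}(y_2)\bigr).
\end{align*}
If $y$ is sent to $u_w$, there are two choices for $z$ in the chase. The $i$th choice sends $y_i$ back to $u_w$ and $y_{3-i}$ to an element of $C$. By induction, $\q_\chi$ holds at $u_w$ iff $w$ satisfies $\chi$. The required CQ is $\exists y\,(A_0(y)\land\q_\psi(y))$.
\end{proof}

\subsection{Number of Leaves}

The class \XNLP{} consists of the parameterised problems that can be solved nondeterministically in time $g(k)N^{O(1)}$ and, simultaneously, space $g(k)\log N$, for a computable $g$. An \XNLP-hard problem is $W[i]$-hard for all $i$~\cite{EST15,BGNS21}.

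\begin{theorem}\label{thm:leaves}
\pleaves{} is \XNLP-complete under fpt-reductions, that is, it is \XNLP-hard and fpt-reducible to a problem in \XNLP. The upper bound also holds for ontologies of infinite depth.
\end{theorem}
\begin{proof}
The following problem is \XNLP-complete with parameter $\ell$~\cite{EST15}: given $\ell$ strings over $[D]$ and a number $k$, decide whether the strings have a common subsequence of length $k$. We may assume that $\ell\ge2$ and that $k\geq 1$ does not exceed the length of any string. Extend~\eqref{eq:spine} with $R_{j,b}\sqsubseteq S_b$ and $S_b(x,x)$, for all $j$ and $b$. The CQ consists of $A_0(y)$ and, for each input string $b_1\dots b_m$, a path $S_{b_1}\dots S_{b_m}$ from $y$ to a fresh variable labelled $A_k$. It has $\ell$ leaves. Each atom $S_b$ either stays in place or climbs an edge with value $b$. So the path leads from $u_w$ to $a$ iff $w$ is a subsequence of $b_1\dots b_m$. This proves hardness. The upper bound is proved in Appendix~\ref{app:xnlp}.
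\end{proof}

\section{OMQs with a Hardest Ontology}\label{sec:fixed}

Let $\Hd$ be the following ontology:
\begin{align*}
A(x)&\to\exists y\,\bigl(P_i(x,y)\land P(x,y)\land A(y)\bigr),\qquad\text{for }i=0,1,\\
A(x)&\to\exists y\,\bigl(\mathit{In}(x,y)\land\mathit{Go}(y,x)\land B(y)\bigr),\\
A(x)&\to\exists y\,\bigl(\mathit{Stop}(x,y)\land\mathit{Out}(y,x)\land B(y)\bigr),\\
B(x)&\to\exists y\,\textstyle\bigwedge_{S\in\{P_0,P_1,P,\mathit{Go},\mathit{Stop}\}}\bigl(S(x,y)\land S(y,x)\bigr).
\end{align*}

\begin{theorem}\label{thm:hardest}
Given a KB $(\T,\A)$, a CQ $\q(\avec x)$ whose Gaifman graph has no isolated vertices, and a tuple $\avec a$ of constants from $\A$, one can construct in polynomial time a Boolean CQ $\q'$ such that
\[
\T,\A\models\q(\avec a)\qquad\text{iff}\qquad\Hd,\{A(a)\}\models\q'.
\]
The Gaifman graph of $\q'$ is obtained from that of $\q$ by replacing each edge with a path of length polynomial in $|\T|+|\A|$.
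\end{theorem}

Isolated variables are no real restriction, as they can be checked separately in polynomial time.

In the chase of $(\Hd,\{A(a)\})$, call the elements of $A$ \emph{nodes}. We identify them with binary strings, so that $P_i$ leads from $u$ to $ui$. A \emph{move} is one of the roles $P_0$, $P_1$, $P$ or their inverses. For words $\pi_1,\dots,\pi_m$ of moves, with $m\ge0$, put
\[
[\pi_1|\dots|\pi_m]\ =\ \mathit{In}\cdot(\mathit{Go}\,\pi_1\,\mathit{Stop})\cdots(\mathit{Go}\,\pi_m\,\mathit{Stop})\cdot\mathit{Out}.
\]
These brackets express a union by a path. They are a variant of Greibach's blocks~\cite{Greibach73}, which the ontology $\T_\ddag$ of~\cite{PODS17} implements in order to recognise her language.

\begin{lemma}\label{lem:union}
Suppose that all the $\pi_i$ have even length. Then $[\pi_1|\dots|\pi_m]$ leads from $u$ to $v$ in the chase iff $u$ and $v$ are nodes and some $\pi_i$ leads from $u$ to $v$.
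\end{lemma}
\begin{proof}
The role $\mathit{In}$ is available only at nodes, and takes the walk to the $\mathit{In}$-child of $u$. The walk then alternates between this element and its child, where $\mathit{Out}$ is not available. It can leave this pair only by the $\mathit{Go}$ of some block $i$, which returns it to $u$. Moves lead from nodes to nodes, so $\pi_i$ ends in a node $v'$. Then $\mathit{Stop}$ leads to the $\mathit{Stop}$-child of $v'$. This element and its child can be left only by $\mathit{Out}$, which returns to $v'$. Hence $v'=v$. Conversely, every block has even length. So the blocks before and after the $i$th one can be spent in these two pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardest}]
A \emph{symbol} is a constant of $\A$ or a letter occurring in an element of $\can$. A pair $s\varrho$ of symbols is \emph{legal} if it is a factor of such an element. A \emph{pattern} is a pair of words of one of the forms
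\[
(b,b'),\qquad(s,s),\qquad(s,s\varrho),\qquad(s\varrho,s),
\]
where $b,b'$ are constants, $s$ is a symbol and $s\varrho$ is legal. The patterns can be listed in polynomial time. A pair of elements of $\can$ \emph{has} pattern $(\alpha,\beta)$ if it is of the form $(p\alpha,p\beta)$. By the definition of $\can$, every pair that satisfies a binary atom has a pattern. This pattern determines all atoms true of the two elements, and also which constants, if any, they are.

Orient the edges of $\G$ arbitrarily. Call a pattern \emph{suitable} for an edge $(y,z)$ if the pairs with this pattern satisfy all atoms of $\q$ with variables in $\{y,z\}$, and agree with $\avec x\mapsto\avec a$. There are no isolated variables. So a map $h$ is a homomorphism with $h(\avec x)=\avec a$ iff $(h(y),h(z))$ has a suitable pattern for every edge $(y,z)$.

Give the symbols distinct binary codes of the same positive even length, and extend $\code$ to words by concatenation. For a pattern with $\code(\alpha)=i_1\dots i_l$ and $\code(\beta)=j_1\dots j_m$, let
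\[
\pi_{\alpha,\beta}=P_{i_l}^-\cdots P_{i_1}^-\,P_{j_1}\cdots P_{j_m}.
\]
On nodes, this word replaces the suffix $\code(\alpha)$ by $\code(\beta)$. For each edge $(y,z)$, the CQ $\q'$ has a path from $y$ to $z$. It spells the bracket of all $\pi_{\alpha,\beta}$ with $(\alpha,\beta)$ suitable for $(y,z)$.

If $h\colon\q\to\can$ is a homomorphism with $h(\avec x)=\avec a$, then $z\mapsto\code(h(z))$ extends to a homomorphism from $\q'$ by Lemma~\ref{lem:union}.

For the converse, we have to deal with nodes that are not codes of elements. For each symbol $s$, fix an element $e_s$ of $\can$ that ends in $s$; for a constant, $e_s=s$. Let $u$ be a node ending in the code of a symbol. Take the longest word $s_1\dots s_j$ whose code is a suffix of $u$ and whose consecutive pairs are legal, and put $g(u)=e_{s_1}s_2\dots s_j$. This is an element of $\can$.

Suppose $u=p\cdot\code(\alpha)$ and $v=p\cdot\code(\beta)$ for a pattern $(\alpha,\beta)$. We check that $(g(u),g(v))$ has this pattern. For $(b,b')$, we have $g(u)=b$ and $g(v)=b'$, as no legal pair ends in a constant. For $(s,s)$, the element $g(u)=g(v)$ ends in $s$. For $(s,s\varrho)$, the element $g(u)$ ends in $s$ and $g(v)=g(u)\varrho$. The last case is symmetric. So, if $h'$ is a homomorphism from $\q'$ to the chase, then Lemma~\ref{lem:union} shows that $g\circ h'$ gives a suitable pattern to every edge of $\G$.
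\end{proof}

\begin{corollary}
Let $\mathfrak G$ be a class of graphs without isolated vertices that is closed under subdividing edges. Answering OMQs with Gaifman graphs in $\mathfrak G$, with ontology and data as input, is polynomial-time equivalent to answering such CQs over the fixed KB $(\Hd,\{A(a)\})$. For tree-shaped CQs with the number of leaves as parameter, both problems are \XNLP-complete under fpt-reductions.
\end{corollary}
\begin{proof}
The first claim is immediate from Theorem~\ref{thm:hardest}. The second follows from it and Theorem~\ref{thm:leaves}, because subdivision preserves the number of leaves.
\end{proof}

The ontology $\Hd$ also shows that the running time in Theorem~\ref{thm:upper} has the right dependence on treewidth. The Exponential Time Hypothesis (ETH) implies that 3-colourability of graphs with $m$ vertices and $O(m)$ edges cannot be decided in time $2^{o(m)}$~\cite{IPZ01}.

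\begin{theorem}\label{thm:eth}
Assume ETH and fix a rational $\alpha\in[0,1]$. Then $\Hd,\{A(a)\}\models\q$ cannot be decided in time $2^{o(\sqrt{tn})}$ for CQs in the signature of $\Hd$ with $n$ variables and treewidth at most $t=\lceil n^\alpha\rceil$.
\end{theorem}

The proof, given in Appendix~\ref{app:eth}, stores a colouring in about $t$ nodes of length $O(m/t)$.

\section{Conclusions}

For CQs of bounded treewidth, the worst-case size of NDL- and PE-rewritings is $2^{\tilde\Theta(\sqrt N)}$. The square root reflects the two parameters singled out in~\cite{PODS17}. A hard tree-shaped OMQ must be both deep and wide, and the query pays for the product of the two. Within the range of Theorem~\ref{thm:lower}, each parameter is unconditionally needed in the exponent.

Several questions remain. There is a polylogarithmic gap in the exponent. Our lower bounds on size use ontologies that grow with $N$, and do not apply to rewritings with negation. For growing treewidth, we have shown optimality only for running time and only under ETH. The exact parameterised complexity of \pdepth{} is open. Finally, Lemma~\ref{lem:cut} relies on the fact that an atom cannot skip a level of the canonical model. This fails for linear tuple-generating dependencies of higher arity, and it would be interesting to know how the exponent depends on the arity.

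\appendix

\section{Proofs for Section~\ref{sec:rew}}

\subsection{Lemma~\ref{lem:match}}\label{app:match}

A \emph{type} on a set $X$ of variables is a map $\w$ from $X$ to words of length at most $r$ in $\tw$, including the empty word $\varepsilon$, such that
\begin{itemize}
\item[--] $\w(z)=\varepsilon$ for answer variables $z$, and $\w(z)$ ends in $\lambda(z)$ for $z\in Z$;
\item[--] $\w(y)=\w(z)$ for each equality $y=z$ of $\q^\gamma$ within $X$;
\item[--] each other atom of $\q^\gamma$ within $X$, unless all its variables are assigned $\varepsilon$, is true of the elements $a\w(z)$ according to the three rules in Section~\ref{sec:prelim}.
\end{itemize}
These conditions do not depend on the data. Let $\At^{\w}$ be the conjunction of
\begin{itemize}
\item[--] $z=z$ for $z\in X$, and $A_\varrho(z)$ whenever $\w(z)$ begins with $\varrho$;
\item[--] the atoms of $\q^\gamma$ within $X$ all of whose variables are assigned $\varepsilon$;
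\item[--] $y=z$ for each remaining binary atom or equality of $\q^\gamma$ with variables $y,z\in X$.
\end{itemize}
Let $\A$ be complete. By the definition of $\can$, the $\gamma$-matches are exactly the maps $z\mapsto g(z)\w(z)$, where $\w$ is a type on all the variables and $g$ is an assignment of constants that satisfies $\At^{\w}$ in $\A$. Every condition above involves one variable or one edge of $\G$. There are $N^{O(r)}$ possible words for each variable.

\smallskip\noindent\emph{NDL.}
Take a rooted tree decomposition of $\G$ of width at most $t$ with at most $n$ nodes. For a node $\nu$, let $X_\nu$ be its bag and $I_\nu$ the intersection of $X_\nu$ with the bag of its parent; for the root, $I_\nu=\emptyset$. Let $\avec x_\nu$ be the answer variables in the bags of the subtree at $\nu$. For each type $\w$ on $X_\nu$, take the clause
\[
G_\nu^{\w|I_\nu}(I_\nu,\avec x_\nu)\ \leftarrow\ \At^{\w}\land\bigwedge_{\mu\text{ a child of }\nu}G_\mu^{\w|I_\mu}(I_\mu,\avec x_\mu).
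\]
Repeatedly discard clauses that use a predicate $G$ with no defining clause. The goal is the predicate of the root. A derivation of the goal amounts to a choice of a type and a satisfying assignment for each bag, such that neighbouring choices agree. The bags containing a given variable are connected, and every edge of $\G$ lies in a bag. So these choices are exactly the restrictions of $\gamma$-matches. The width is at most $t+1$, and the construction takes time $N^{O(rt)}$.

\smallskip\noindent\emph{PE.}
Every connected set $K$ of variables has a nonempty subset $S_K$ of size at most $t+1$ such that the components of $K\setminus S_K$ have size at most $|K|/2$. For a type $\w$ on $X$ and a component $K$ of $\G-X$, define
\[
\Phi(K,\w)\ =\ \exists(S_K\setminus\avec x)\ \bigvee_{\w'}\Bigl(\At^{\w'}\land\bigwedge_{K'}\Phi(K',\w')\Bigr).
\]
Here $\w'$ ranges over the types on $X\cup S_K$ that extend $\w$, and $K'$ over the components of $K\setminus S_K$. No edge joins two different $K'$. By induction, $\Phi(K,\w)$ therefore says that $\w$ and the current assignment can be extended to $K$ so that all conditions within $X\cup K$ hold. The required formula is obtained for $X=\emptyset$. Each branch of the recursion assigns words to at most $\min(n,(t+1)\log_2 2n)$ variables, and at most $n$ different sets $K$ occur. This gives the stated bound.\qed

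\subsection{Lemma~\ref{lem:circuit}}\label{app:circuit}

We use Razborov's approximation method~\cite{Razborov85} with robust sunflowers, as in~\cite{CKR22}. A \emph{$p$-random} set contains each element independently with probability $p$. We need the following result of Alweiss, Lovett, Wu and Zhang~\cite{ALWZ21}, as improved by Rao~\cite{Rao20}; see~\cite{BCW21} for this formulation.

\medskip\noindent\textbf{Spread Lemma.}
\emph{There is a constant $B\ge1$ with the following property. Let $j\ge1$, $0<p,\eta\le1/2$ and $\kappa\ge Bp^{-1}\ln(j/\eta)$. Let $\mathcal F$ be a family of at least $\kappa^j$ sets of size $j$ such that every nonempty set $T$ is contained in at most $\kappa^{j-|T|}$ of them. Then a $p$-random set contains a member of $\mathcal F$ with probability at least $1-\eta$.}

\medskip\noindent\emph{The scopes.}
Form each $S_i$ from $\Delta$ independent uniform samples from $[k]$. If $j$ given scopes cover fewer than $(\Delta-2)j$ points, then at least $2j$ of their $\Delta j$ samples repeat an earlier one. For $j\le2c=k/(16\Delta^4)$, the probability that this happens for some $j$ scopes is at most
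\[
\binom kj\binom{\Delta j}{2j}\Bigl(\frac{\Delta j}{k}\Bigr)^{2j}\ \le\ \Bigl(\frac{e^3\Delta^4j}{4k}\Bigr)^{j}\ \le\ \Bigl(\frac{e^3}{64}\Bigr)^{j}\ <\ 3^{-j}.
\]
These bounds sum to less than $1$. So we can fix the scopes in such a way that any $j\le2c$ of them cover at least $(\Delta-2)j$ points.

\medskip\noindent\emph{Test inputs.}
Let $X=X_w$ for a uniformly random $w\in[D]^k$. Then $f(X)=1$. A set $F$ of $j\le2c$ rows is either contained in no $X_w$, or has $j$ different indices $i$ and prescribes at least $(\Delta-2)j$ letters of $w$. Hence
\begin{equation}\label{eq:spread}
\Pr[F\subseteq X]\le D^{-(\Delta-2)j}.
\end{equation}
Let $Y$ be a $p$-random set of rows, where $p=1/(2D)$. Then $\Pr[f(Y)=1]\le D^kp^k\le1/2$.

There are at most $v$ rows. Put $\eta=(v+1)^{-3c}$ and $\kappa=8BDc\ln(v+1)$. Then $\kappa\ge Bp^{-1}\ln(2c/\eta)$ and $\theta=D^{\Delta-2}/\kappa\le v$.

\medskip\noindent\emph{Approximators.}
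A \emph{term} is a set of rows. A family of terms \emph{accepts} the inputs that contain one of its terms. It is \emph{sparse} if, for every $j$, it has at most $\kappa^j$ terms of size $j$. By~\eqref{eq:spread}, for a sparse family and $j\le2c$,
\begin{equation}\label{eq:sparse}
\Pr[X\text{ contains one of its terms of size }j]\le\theta^{-j}.
\end{equation}

Any family of terms of size at most $2c$ can be made sparse as follows. Suppose it has more than $\kappa^j$ terms of size $j$. Take a maximal set $T$ contained in more than $\kappa^{j-|T|}$ of these terms. Such a set exists, since $\emptyset$ qualifies, and $|T|<j$. By maximality, the Spread Lemma applies to the sets $F\setminus T$, where $F$ ranges over the terms of size $j$ that contain $T$. Replace all terms containing $T$ by the single term $T$.

Every input accepted before this step is still accepted. The input $Y$ is newly accepted only if it contains $T$ but none of the sets $F\setminus T$, which has probability at most $\eta$. Each step decreases the number of terms, so the process stops after at most $(v+1)^{2c}$ steps. The probability that $Y$ becomes accepted during the whole process is thus at most $(v+1)^{-c}\le\theta^{-c}$.

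Now take a monotone circuit for $f$ with $m$ binary gates. We assign to each gate a sparse family of terms of size at most $c$. Inputs and constants are represented exactly. At an \textsc{or}-gate, take the union of the two families; at an \textsc{and}-gate, take the pairwise unions of their terms. In both cases, make the result sparse and then delete the terms of size greater than $c$. By~\eqref{eq:sparse}, the deletion causes $X$ to be rejected with probability at most $\sum_{j>c}\theta^{-j}\le\theta^{-c}$.

Let $\mathcal F$ be the family at the output. By monotonicity and the union bound over the gates,
\[
\Pr[\mathcal F\text{ rejects }X]\le m\theta^{-c}\qquad\text{and}\qquad\Pr[\mathcal F\text{ accepts }Y\text{ and }f(Y)=0]\le m\theta^{-c}.
\]
If $\emptyset\in\mathcal F$, the second probability is at least $1/2$. Otherwise, by~\eqref{eq:sparse}, $\mathcal F$ accepts $X$ with probability at most $\sum_{j\ge1}\theta^{-j}\le1/2$, and so the first probability is at least $1/2$. In either case, $m\ge\theta^c/2$.\qed

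\section{Proofs for Section~\ref{sec:param}}

\subsection{Theorem~\ref{thm:leaves}}\label{app:xnlp}

The canonical model of $(\T,\{A(a)\})$ is a tree. Denote it by $\C_a$, so that `$K$ fits $s$' makes sense when $s$ is a letter or $a$. We claim that a piece $K$ with $\partial K\neq\emptyset$ fits $s$ iff one of the following holds.
\begin{itemize}
\item[(a)] For some $z\in K$, the atoms of $\q_K$ within $\partial K\cup\{z\}$ are true when all these variables are sent to the root of $\C_s$, and every component of $K\setminus\{z\}$ fits $s$.
\item[(b)] Let $Z$ be the set of variables of $K$ adjacent to $\partial K$. The root of $\C_s$ has a child, with last letter $\varrho$, such that the atoms of $\q_K$ within $\partial K\cup Z$ are true when $\partial K$ is sent to the root and $Z$ to this child, and every component of $K\setminus Z$ fits $\varrho$.
\end{itemize}
Either condition yields a homomorphism by combining those for the components; in~(b), their boundaries lie in $Z$. Conversely, if a homomorphism sends some $z\in K$ to the root, then (a) holds. If not, the connected set $K$ is sent into the subtree of one child, $Z$ is sent to this child, and (b) holds.

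By considering the topmost element of the image, we also see that $\T,\{A(a)\}\models\q$ iff the following holds for some variable $z$ and the last symbol $s$ of some element of $\C_a$: the atoms whose only variable is $z$ are true at the root of $\C_s$, and all components of $\G-z$ fit $s$.

Let $\q$ have $\ell\ge2$ leaves. Call a variable \emph{special} if its degree in $\G$ is not $2$. There are fewer than $2\ell$ special variables. A piece without special variables is a path, so there are $O(n^2)$ such pieces. Conditions (a) and (b) refer only to proper subsets of $K$. Hence we can tabulate in polynomial time which of these pieces fit which symbols. We also tabulate the relevant consequences of $\T$, the symbols occurring in $\C_a$, and the paths of $\G$. The fpt-reduction appends these tables to the instance.

It remains to describe an \XNLP{} machine that works with the tables. It guesses $z$ and $s$ as above, and then maintains a list of claims `$K$ fits $s$'. A new claim about a piece without special variables is looked up at once and is not stored. A stored claim is processed by guessing (a) or (b), checking the atoms, and generating the claims for the components one at a time. The machine accepts when the list is empty.

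The stored pieces are disjoint and each contains a special variable, so there are fewer than $2\ell$ of them. A piece is determined by its boundary and one of its variables. The boundary has size at most $\ell$, because its members lie in different components of $\G-K$, each of which contains a leaf of $\G$. So the machine uses space $O(\ell^2\log N)$. Processing a claim removes at least one variable from the stored pieces, and therefore the time is polynomial.\qed

\section{Proofs for Section~\ref{sec:fixed}}

\subsection{Theorem~\ref{thm:eth}}\label{app:eth}

Take a graph with $m$ vertices, none of them isolated, and $O(m)$ edges. Encode the three colours by two bits each.

Suppose first that $\alpha>0$. Let $n=\lceil Cm^{2/(1+\alpha)}\rceil$ for a large constant $C$, and let $t=\lceil n^\alpha\rceil$, $g=\min(m,t-1)$ and $h=\lceil m/g\rceil$. Split the vertices into $g$ nonempty ordered groups of size at most $h$, and take one variable for each group. For $i\in[h]$ and a colour $c=c_1c_2$, put
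\[
\pi_{i,c}=P^{2i-2}\,P_{c_1}P_{c_2}\,P^{2h-2i}.
\]
Write $\pi^-$ for the word $\pi$ reversed, with every role inverted. Consider an edge between the $i$th vertex of the group with variable $y$ and the $i'$th vertex of the group with variable $y'$, where possibly $y=y'$. For this edge, connect $y$ to $y'$ by the bracket of the six words $\pi_{i,c}^-\,\pi_{i',c'}$ with $c\neq c'$.

A proper colouring gives a homomorphism that sends the variable of each group to a node of length $2h$ listing the colours of the group. Conversely, by Lemma~\ref{lem:union}, any homomorphism sends these variables to nodes whose last $2h$ bits define a proper colouring.

Deleting the $g$ group variables leaves disjoint paths, so the treewidth is at most $g+1\le t$. The number of variables is $O(m^2/g)$, which is at most $n$ if $C$ is large enough. We make it exactly $n$ by attaching a path of $P$-atoms to a group variable. Since $\sqrt{tn}=O(m)$, an algorithm running in time $2^{o(\sqrt{tn})}$ would contradict ETH.

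For $\alpha=0$, use one central variable $y$. For each edge, consider the six words obtained from $P^{2m}$ by specifying distinct colours at the positions of its two endpoints. Connect $y$ to a fresh variable by the bracket of their inverses. The resulting CQ is tree-shaped, has $O(m^2)$ variables and, as above, is entailed iff the graph is 3-colourable.\qed

\begin{thebibliography}{99}\small

\bibitem{ADF95} K.~Abrahamson, R.~Downey, and M.~Fellows. Fixed-parameter tractability and completeness IV: On completeness for W[P] and PSPACE analogues. \emph{Annals of Pure and Applied Logic}, 73(3):235--276, 1995.

\bibitem{ALWZ21} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194(3):795--815, 2021.

\bibitem{ACP87} S.~Arnborg, D.~Corneil, and A.~Proskurowski. Complexity of finding embeddings in a $k$-tree. \emph{SIAM Journal on Algebraic and Discrete Methods}, 8(2):277--284, 1987.

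\bibitem{Baker94} B.~Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{Journal of the ACM}, 41(1):153--180, 1994.

\bibitem{BCW21} T.~Bell, S.~Chueluecha, and L.~Warnke. Note on sunflowers. \emph{Discrete Mathematics}, 344(7):112367, 2021.

\bibitem{PODS17} M.~Bienvenu, S.~Kikot, R.~Kontchakov, V.~Podolskii, V.~Ryzhikov, and M.~Zakharyaschev. The complexity of ontology-based data access with OWL~2~QL and bounded treewidth queries. In \emph{Proc.\ of PODS}, 2017. Full version: arXiv:1702.03358.

\bibitem{JACM18} M.~Bienvenu, S.~Kikot, R.~Kontchakov, V.~Podolskii, and M.~Zakharyaschev. Ontology-mediated queries: Combined complexity and succinctness of rewritings via circuit complexity. \emph{Journal of the ACM}, 65(5), 2018.

\bibitem{BKP15} M.~Bienvenu, S.~Kikot, and V.~Podolskii. Tree-like queries in OWL~2~QL: Succinctness and complexity results. In \emph{Proc.\ of LICS}, pages 317--328, 2015.

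\bibitem{BGNS21} H.~Bodlaender, C.~Groenland, J.~Nederlof, and C.~Swennenhuis. Parameterized problems complete for nondeterministic FPT time and logarithmic space. In \emph{Proc.\ of FOCS}, 2021.

\bibitem{CDLLR07} D.~Calvanese, G.~De~Giacomo, D.~Lembo, M.~Lenzerini, and R.~Rosati. Tractable reasoning and efficient query answering in description logics: The \emph{DL-Lite} family. \emph{Journal of Automated Reasoning}, 39(3):385--429, 2007.

\bibitem{CKR22} B.~Cavalar, M.~Kumar, and B.~Rossman. Monotone circuit lower bounds from robust sunflowers. \emph{Algorithmica}, 84(12):3655--3685, 2022.

\bibitem{EST15} M.~Elberfeld, C.~Stockhusen, and T.~Tantau. On the space and circuit complexity of parameterized problems: Classes and completeness. \emph{Algorithmica}, 71(3):661--701, 2015.

\bibitem{GP18} M.~G\"o\"os and T.~Pitassi. Communication lower bounds via critical block sensitivity. \emph{SIAM Journal on Computing}, 47(5):1778--1806, 2018.

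\bibitem{Price14} G.~Gottlob, S.~Kikot, R.~Kontchakov, V.~Podolskii, T.~Schwentick, and M.~Zakharyaschev. The price of query rewriting in ontology-based data access. \emph{Artificial Intelligence}, 213:42--59, 2014.

\bibitem{Greibach73} S.~Greibach. The hardest context-free language. \emph{SIAM Journal on Computing}, 2(4):304--310, 1973.

\bibitem{HR00} D.~Harnik and R.~Raz. Higher lower bounds on monotone size. In \emph{Proc.\ of STOC}, pages 378--387, 2000.

\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem{KKPZ12} S.~Kikot, R.~Kontchakov, V.~Podolskii, and M.~Zakharyaschev. Exponential lower bounds and separation for query rewriting. In \emph{Proc.\ of ICALP}, pages 263--274, 2012.

\bibitem{KKZ11} S.~Kikot, R.~Kontchakov, and M.~Zakharyaschev. On (in)tractability of OBDA with OWL~2~QL. In \emph{Proc.\ of DL}, pages 224--234, 2011.

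\bibitem{KKZ12} S.~Kikot, R.~Kontchakov, and M.~Zakharyaschev. Conjunctive query answering with OWL~2~QL. In \emph{Proc.\ of KR}, pages 275--285, 2012.

\bibitem{Poggi08} A.~Poggi, D.~Lembo, D.~Calvanese, G.~De~Giacomo, M.~Lenzerini, and R.~Rosati. Linking data to ontologies. \emph{Journal on Data Semantics}, X:133--173, 2008.

\bibitem{Rao20} A.~Rao. Coding for sunflowers. \emph{Discrete Analysis}, 2020:2, 2020.

\bibitem{Razborov85} A.~Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Doklady Akademii Nauk SSSR}, 281(4):798--801, 1985.

\end{thebibliography}

\end{document}
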